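# One Filter Suffices for Convolutional Persistence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convolutional persistence describes an image by the persistence diagrams of its convolutions with a family of filters. Solomon and Bendich proved that two generic images are told apart by some filter, which may depend on the pair. We ask whether one filter can serve for all pairs, and show that it can. For real images of side $n$ on a blank canvas, in any dimension, we give an explicit Gabor filter of side $O(n)$ for which the zero-dimensional diagram of a single convolution determines every image up to translation. The Euler characteristic curve does so too. This size is optimal up to a constant, and the least bi-Lipschitz distortion attainable at this size is $e^{\Theta(n)}$. A white-noise filter must be much larger: it becomes injective at side $n^2$, up to logarithms, and its distortion is then polynomial.

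## 1 Overview

A persistence diagram is a lossy summary of an image. It lists the levels at which the topology of the sublevel-sets changes, and forgets both the other pixel values and all locations. To recover some of this information, Solomon and Bendich (2022) convolve the image with filters before computing persistence. Their inverse theorem says that, for large enough stride, a generic image is determined by the diagrams coming from *all* filters of a given shape.

Can the quantifiers be exchanged? That is, is there one linear preprocessing step, a convolution chosen in advance, after which ordinary persistence is a complete invariant? There are three obstacles.

- (Missing values) An image with $N$ pixels has $N$ degrees of freedom, so its convolution needs about $N$ critical values. This is so even when the image is very smooth.
- (Missing labels) The critical values come without locations, and two images may produce the same value at unrelated places.
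- (Worst case) The images are chosen after the filter, so they cannot be assumed generic.

We show that one formula overcomes all three, and we determine the cost in filter size and in stability.

### 1.1 Results

Consider real images supported in a cube of side $n$ in $\mathbb Z^d$, and put $N=n^d$. Let $\sigma>0$ be rational, let $\theta=(\sqrt2,\sqrt3,\sqrt5,\dots)$ list the square roots of the first $d$ primes, and define the Gabor function

$$G(z)=(-1)^{z_1+\dots+z_d}\exp\left(-|z-\theta|^2/\sigma\right).\tag{1}$$

Our main result, Theorem 2, concerns the restriction $g$ of $G$ to any cube of side at least $40dn$. It says that the zero-dimensional diagram of $f*g$, and likewise its Euler curve, determines every image $f$ up to translation. The filter has $O(N)$ entries. Proposition 1 shows that a side of order $n$ is necessary, as is a blank margin around the image.

Theorems 1 and 3 show that, for any large enough constant $A$, the least bi-Lipschitz distortion among filters of side $An$ is $e^{\Theta(n)}$. The exponent is the side length of the image, in every dimension.

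Theorem 4 treats a filter of side $L$ with independent Gaussian entries. With high probability it is not injective if $L=o(n^2/\sqrt{\log n})$, and it is injective with polynomial distortion if $L\ge Cn^2(\log n)^{1/d}$. A random filter thus needs about $N^2$ entries to do what (1) does with $O(N)$.

### 1.2 Organization

Section 2 fixes conventions and collects tools. Section 3 sets up the problem, gives necessary conditions, and discusses earlier work. Section 4 proves the stability and inverse theorems. Section 5 lists remaining questions.

## 2 Background

We refer to Edelsbrunner and Harer (2010) for the basics of persistence. Throughout, $c$ and $C$ are positive constants that depend only on $d$ and may change from line to line. "With high probability" means with probability tending to one as $n\to\infty$.

### 2.1 Image Cubical Complexes

Points of $\mathbb Z^d$ are called *sites*. Distances are measured in the $\ell^\infty$ norm, and two sites are *adjacent* if they differ by some $\pm e_i$. The *side* of a cube is its number of sites along an edge. We write $\delta_a$ for the indicator of a site, $\tau_su(x)=u(x-s)$, and $\nabla_iu(x)=u(x+e_i)-u(x)$.

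Given $u:\mathbb Z^d\to\mathbb R$ and a cube $R$, we filter the cubical complex on $R$ by the lower-star rule. Equivalently, we take the sublevel-sets of

$$\hat u(p)=\max\{u(y):y\in\mathbb Z^d,\ |y-p|_\infty<1\}$$

on the solid cube. We write $\operatorname{Diag}(u)$ for the diagrams in all degrees and $\operatorname{Diag}_0(u)$ for degree zero. The *Euler curve* of $u$ is $t\mapsto\chi(\{\hat u\le t\})$. The bottleneck distance $d_B$, maximized over degrees, satisfies $d_B(\operatorname{Diag}u,\operatorname{Diag}u')\le\|u-u'\|_\infty$ (Cohen-Steiner et al. 2007).

If $u$ is supported in the interior of $R$, enlarging $R$ only attaches a collar at level $0$. For such functions the diagrams and Euler curve are independent of $R$ and invariant under translation.

### 2.2 Properties of Persistent Homology

The first lemma identifies values that a diagram must record. The next two identify changes that it cannot detect.

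**Definition 1.** Let $\gamma>0$. A set $W\subseteq R$ is a *$\gamma$-pit* of $u$, with *bottom* $a\in W$, if $u(a)=\min_Wu$ and $u\ge u(a)+\gamma$ at every site outside $W$ adjacent to $W$.

**Lemma 1.** *Suppose $u$ has disjoint $\gamma$-pits with bottoms $a_1,\dots,a_m$, and $\Delta=d_B(\operatorname{Diag}_0u,\operatorname{Diag}_0u')<\gamma/2$. Then there are distinct $b_1,\dots,b_m\in R$ with $|u(a_j)-u'(b_j)|\le\Delta$.*

*Proof.* Order the sites by value, breaking ties in favor of the $a_j$. Each site creates at most one zero-dimensional bar, born at its value. Below level $u(a_j)+\gamma$, the component of $a_j$ stays in its pit, where $a_j$ is the oldest site. So $a_j$ creates a bar of length at least $\gamma$. An optimal bottleneck matching sends these bars to distinct bars of $u'$. Let the $b_j$ be the sites creating them. ∎

**Definition 2.** A site $x$ is *steep* for $u$ if, for some $i$, the difference $\nabla_iu$ has the same strict sign at all sites within distance $1$ of $x$.

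The following is a standard argument from discrete Morse theory, as in Robins et al. (2011).

**Lemma 2.** *Suppose every site where $v\ne0$ is interior to $R$ and is steep for $u+tv$, for all $t\in[0,1]$. Then $\operatorname{Diag}(u+v)=\operatorname{Diag}(u)$.*

*Proof.* Fix $t$. Add the sites in increasing order of $u+tv$, each with the cells of which it is the last vertex. Let $x$ be interior and steep, say with positive differences in direction $i$. No cell added with $x$ contains $x+e_i$. A cell $F\ni x$ orthogonal to $e_i$ is added with $x$ if and only if $F+[-1,0]e_i$ is. Collapsing these pairs in order of decreasing dimension shows that $x$ does not change the homology.

All finite endpoints of $\operatorname{Diag}(u+tv)$ therefore lie in the finite set $\{u(x):x\in R,\ v(x)=0\}$. The diagram is continuous in $t$, so it is constant. ∎

**Lemma 3.** *Let $S$ be the support of $v$. Suppose all sites within distance $5$ of $S$ lie in $R$ and satisfy $\nabla_1u=0$. Then $\operatorname{Diag}(u+v)=\operatorname{Diag}(u+\tau_{e_1}v)$.*

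*Proof.* Take a smooth $\zeta:\mathbb R^d\to[0,1]$ equal to $1$ within distance $3$ of $S$ and to $0$ at distance at least $4$. Let $\Phi$ be the time-one map of the vector field $\zeta e_1$. It is a homeomorphism of the solid cube, and $\hat u\circ\Phi=\hat u$. It suffices to show that

$$\widehat{u+\tau_{e_1}v}\,(\Phi(p))=\widehat{u+v}\,(p).$$

If $p$ is at distance less than $2$ from $S$, then $\Phi(p)=p+e_1$, and the identity holds vertex by vertex. Otherwise both $p$ and $\Phi(p)-e_1$ are at distance at least $1$ from $S$, and the two sides equal $\hat u(\Phi(p))$ and $\hat u(p)$. ∎

### 2.3 Two Classical Theorems

The *Lindemann–Weierstrass theorem* (Baker 1975, Chapter 1) says that if algebraic numbers $\alpha_1,\dots,\alpha_k$ are linearly independent over $\mathbb Q$, then $e^{\alpha_1},\dots,e^{\alpha_k}$ are algebraically independent over $\mathbb Q$.

*Mahler's inequality* (Mahler 1962) implies that if $h$ is supported in a cube of side $k$ and $\|h\|_1=1$, then its Fourier transform $\mathcal Fh(\xi)=\sum_yh(y)e^{2\pi i\langle\xi,y\rangle}$ satisfies

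$$\int_{[0,1]^d}\log|\mathcal Fh|\ge-dk\log2.$$

## 3 Convolutional Persistence with One Filter

### 3.1 Images, Filters, and Distortion

Let $n\ge2$ and $P=\{0,\dots,n-1\}^d$. An *image* is a function $f:\mathbb Z^d\to\mathbb R$ that vanishes outside $P$. A *filter of side $L$* is a nonzero function $g$ that vanishes outside a cube $B$ of side $L$. We set

$$(f*g)(x)=\sum_yf(y)g(x-y).$$

Up to reflecting $g$, this is the unit-stride convolution of Solomon and Bendich, applied to an image with a blank margin. Unless stated otherwise, $R$ is the cube $P+B$ with one extra layer of sites.

The diagram of $f*g$ cannot see translations, so we compare images using

$$\operatorname{dist}(f,f')=\min_s\|f-\tau_sf'\|_1 .$$

For an image $f$ and $s\ne0$, the supports of $f$ and $\tau_{ns}f$ are disjoint. The triangle inequality then gives

$$\|f-\tau_sf\|_1\ge\tfrac2n\|f\|_1.\tag{2}$$

The map $f\mapsto\operatorname{Diag}(f*g)$ is $\|g\|_\infty$-Lipschitz for $\operatorname{dist}$. This constant is attained by comparing $0$ with one of $\pm\delta_0$.

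**Definition 3.** The *distortion* of $g$ is

$$\mathcal D(g)=\sup_{\operatorname{dist}(f,f')>0}\frac{\|g\|_\infty\operatorname{dist}(f,f')}{d_B(\operatorname{Diag}(f*g),\operatorname{Diag}(f'*g))}\in[1,\infty].$$

We define $\mathcal D_0(g)\ge\mathcal D(g)$ in the same way using $\operatorname{Diag}_0$. We call $g$ *injective* if $\operatorname{Diag}(f*g)$ determines every image up to translation.

Our lower bounds are for $\mathcal D$ and our upper bounds are for $\mathcal D_0$, so each holds for both.

### 3.2 Necessary Conditions

**Proposition 1.**

*(a) For $n\ge4$, there are two images, not translates of each other, whose diagrams agree for every filter of side at most $n-3$.*

*(b) Suppose there is no margin, so that $f*g$ is defined only where $x-B\subseteq P$. Then for any family of fewer than $N$ filters, all the diagrams are constant on some segment of images with full support.*

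*Proof.* (a) Take $f=\delta_0+\delta_{(n-2)e_1}$ and $f'=\delta_0+\delta_{(n-1)e_1}$. The function $f*g$ vanishes on a hyperplane separating its two copies of $g$, and $f'*g$ is obtained by doubling this hyperplane. Collapsing the resulting slab is a homotopy equivalence on every sublevel-set.

(b) Choose $\lambda\in(1,\infty)^d$ with $\sum_zg(z)\lambda^{-z}\neq0$ for each filter, and let $f_0(y)=\lambda^y$ on $P$. Each $f_0*g$ is a nonzero multiple of $\lambda^x$. So for $f$ near $f_0$, each $f*g$ is strictly monotone in every coordinate. Its diagram is one infinite bar, born at the value at a fixed corner. These values are fewer than $N$ linear functions of $f$. ∎

### 3.3 Prior Work

Solomon and Bendich (2022) derive their inverse theorem from that of the persistent homology transform (Turner et al. 2014). For that transform, finitely many directions suffice under quantitative assumptions on the shape (Curry et al. 2018), and Fasy et al. (2024) give lower bounds on the number of descriptors needed.

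The closest result we know for signals on a fixed complex is due to Pineda Montoya et al. (2026). They recover every signal on $N$ vertices from the diagrams of its heat flow at $N(2N-3)$ times, given generic edge weights and a Morse-theoretic condition. When the complex has nontrivial homology, $2N-3$ times suffice. They use no margin, and the corner mechanism in Proposition 1(b) also underlies their twin images.

In invariant theory, Cahill et al. (2022) show that $2N$ generic max filters separate the orbits of a finite orthogonal group acting on $\mathbb R^N$. For translations of a discrete torus, this amounts to reading the infinite zero-dimensional bars of $2N$ convolutions, with $2N^2$ filter entries in all. Balan and Tsoukanis (2023a,b) use further sorted values, and prove that injective maps of this kind are bi-Lipschitz. Our setting differs in that the image itself decides which values are observed, and how many.

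Recovery from an unlabeled subset of generic linear measurements is due to Unnikrishnan et al. (2015). Hong and Tsakiris (2025) consider generic Toeplitz matrices, and give conditions on the permutation that ensure uniqueness. Lemma 6 below is a result of this type for one explicit convolution, in any dimension, and for all sufficiently large partial matchings.

## 4 Theoretical Results

### 4.1 Stability

We first limit how stable the inverse can be. The idea is to add a faint texture to a very smooth image. Where the smooth convolution is sloped, the texture creates no bars. Where it is flat, the texture can slide without being noticed.

**Theorem 1.** *Every filter of side $L\ge n$ satisfies*

$$\log\mathcal D(g)\ge c\,n\,(n/L)^{2d}-C\log L .$$

*Proof.* Normalize so that $\|g\|_\infty=1$. Here we take $R$ to be $P+B$ with seven extra layers, and write $T\le CL$ for its side. For a large constant $C_1$, put

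$$J=\lceil C_1(L/n)^d\rceil,\qquad r=\left\lfloor\frac{n-1}J\right\rfloor,\qquad k=\left\lfloor\frac r{2J+2}\right\rfloor .$$

Since $\mathcal D(g)\ge1$, we may assume that $n(n/L)^{2d}$ exceeds a large multiple of $\log L$. Then $k\ge cn(n/L)^{2d}$ and $2^k>4T$.

*The smooth image.* Let $\beta$ be the $r$-fold convolution power of the uniform distribution on $\{0,\dots,J-1\}$. Let $f_0=\beta^{\otimes d}$, an image of norm one, and let $u=f_0*g$.

On each axis-parallel line of $R$, the function $\nabla_1u$ is the cyclic convolution, modulo $T$, of $\beta$ with a sequence bounded by $2$. At integer frequencies $\nu$ with $T/J\le|\nu|\le T/2$, the Fourier multiplier of $\beta$ has modulus at most

$$\big(J|\sin(\pi\nu/T)|\big)^{-r}\le2^{-r}.$$

So on that line, $\nabla_1u$ is within $2T2^{-r}$ of a real trigonometric polynomial of period $T$ and degree less than $T/J$.

*Classifying sites.* Put $\eta_j=2^{-jk}$. For some $j\in\{1,\dots,J\}$, at most $T^d/J$ sites satisfy $\eta_{j+1}<|\nabla_1u|\le\eta_j$. Every other site has one of three types:

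- *rising*, if $\nabla_1u>\eta_j$;
- *falling*, if $\nabla_1u<-\eta_j$;
- *flat*, if $|\nabla_1u|\le\eta_{j+1}$.

We have $\eta_j-\eta_{j+1}\ge2^{-r/2}>4T2^{-r}$. Hence, between adjacent sites of different types, the trigonometric polynomial crosses one of the levels $\pm(\eta_j+\eta_{j+1})/2$. This happens at most $4T/J$ times on each line.

Call a site *mixed* unless all sites within distance $5$ of it have one common type. There are at most $11^d(1+4d)T^d/J$ mixed sites. This is less than $N/2$ when $C_1$ is large.

*The texture.* Write $\tau=\tau_{e_1}$. The images $h$ for which $\tau h$ is also an image form a space of dimension at least $N/2$. So we can choose such an $h$, with $\|h\|_1=\eta_j/(4n)$, for which $v=h*g$ vanishes at all mixed sites. Note that $\|v\|_\infty\le\eta_j/4$. Let $v_0$ equal $v$ at flat sites and $0$ elsewhere.

Define $\tilde u$ by summing the increments $\nabla_1u$ along each line in direction $e_1$, omitting those at flat sites. Then $\|\tilde u-u\|_\infty\le T\eta_{j+1}$. Every site in the support of $v-v_0$ is steep for $\tilde u+v_0+t(v-v_0)$, for $0\le t\le1$. The same holds after translating $v$ and $v_0$ by $e_1$. Applying Lemmas 2, 3 and 2 in turn gives

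$$\operatorname{Diag}(\tilde u+v)=\operatorname{Diag}(\tilde u+v_0)=\operatorname{Diag}(\tilde u+\tau v_0)=\operatorname{Diag}(\tilde u+\tau v).$$

So for $f=f_0+h$ and $f'=f_0+\tau h$, the diagrams of $f*g$ and $f'*g$ are within $2T\eta_{j+1}$ of each other.

By (2), $\|f-f'\|_1\ge2\|h\|_1/n$, while $\|f-\tau_sf'\|_1\ge2/n-2\|h\|_1$ for $s\ne0$. Thus $\operatorname{dist}(f,f')\ge\eta_j/(2n^2)$, and $\mathcal D(g)\ge2^k/(4n^2T)$. ∎

### 4.2 Inverse Theory

Let $L\ge40dn$. The *core* $Q=\{x:x-P\subseteq B\}$ is the set of sites at which the filter covers the whole image. It is a cube of side $\ell=L-n+1$, and $R$ has side $\ell+2n$. We measure exceptional sets in units of $Z=dn\ell^{d-1}$. We have

$$|Q|\ge39Z,\qquad|R\setminus Q|\le(e^{2dn/\ell}-1)|Q|\le3Z.\tag{3}$$

**Definition 4.** A *matching* is a list $\pi=(a_j,b_j)_{j\le m}$ with distinct $a_j\in Q$ and distinct $b_j\in R$. It is *internal* if all $b_j$ lie in $Q$. Its *shifts* are $s_j=b_j-a_j$, and its *error* on a pair of images is

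$$\operatorname{err}_\pi(f,f')=\max_j|(f*g)(a_j)-(f'*g)(b_j)|.$$

By scaling and symmetry, distortion can be tested on *normalized* pairs, meaning those with $\|f\|_1=1\ge\|f'\|_1$. These have $\operatorname{dist}(f,f')\le2$. Write $\Delta$ for the bottleneck distance between the zero-dimensional diagrams of $f*g$ and $f'*g$. Suppose every normalized pair with $\Delta<\gamma/2$ has a matching with $\eta\operatorname{dist}(f,f')\le\operatorname{err}_\pi(f,f')\le\Delta$. Then

$$\mathcal D_0(g)\le\|g\|_\infty\max(4/\gamma,\,1/\eta).\tag{4}$$

All our upper bounds take this form, with the matching supplied by Lemma 1.

#### The Gabor Filter

Let $g$ be the restriction of (1) to $B$. Put $q=e^{-1/\sigma}$, $\Gamma(z)=q^{|z|^2}$ and $\mu_i=-e^{2\theta_i/\sigma}$. For any finitely supported $f$,

$$(f*G)(x)=e^{-|\theta|^2/\sigma}\,\mu^x\,(\phi*\Gamma)(x),\qquad\text{where }\phi(y)=\mu^{-y}f(y).\tag{5}$$

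If $f$ is an image, then $f*g=f*G$ on $Q$. By Lindemann–Weierstrass, $\mu_1,\dots,\mu_d$ are algebraically independent over $\mathbb K=\mathbb Q(q)$.

Each ingredient of (1) has its own role. The Gaussian limits sign changes, the alternating sign then creates minima, and the irrational center makes up for the missing labels. The first step combines the variation-diminishing property of the Gaussian (Karlin 1968) with the Schwartz–Zippel induction.

**Lemma 4.** *Let $\phi\ne0$ be a real function on whose support each coordinate takes at most $k$ values, and let $U=\phi*\Gamma$. Then $U$ has at most $d(k-1)\ell^{d-1}$ zeros in $Q$. The same bound holds for the number of adjacent pairs $\{x,x'\}\subseteq Q$ with $U(x)U(x')<0$.*

*Proof.* We have

$$U(x)=q^{|x|^2}\sum_y\phi(y)q^{|y|^2}q^{-2\langle x,y\rangle}.$$

On an axis-parallel line, the sum is a combination of at most $k$ real exponentials. By Rolle's theorem, it either vanishes identically or has at most $k-1$ real zeros. This proves the second claim.

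For the first, group the terms by $y_d$. Some coefficient is a nonzero sum of the same kind in $d-1$ variables. By induction, $U$ vanishes identically on at most $(d-1)(k-1)\ell^{d-2}$ lines of $Q$ in direction $e_d$. Every other such line has at most $k-1$ zeros. ∎

Call $a\in Q$ a *sink* of $u$ if $u(a)<0$ and $u\ge0$ at all adjacent sites. Then $\{a\}$ is a $|u(a)|$-pit.

**Lemma 5.** *For every image $f\neq0$, the function $f*g$ has at least $|Q|/2-3Z$ sinks.*

*Proof.* Let $U=\phi*\Gamma$ as in (5). Discard the boundary sites of $Q$, the zeros of $U$, and both sites of each adjacent pair across which $U$ changes sign strictly. By Lemma 4, this removes at most $(3n-1)d\ell^{d-1}$ sites.

The cube $Q$ contains at least $(\ell-1)\ell^{d-1}/2$ disjoint adjacent pairs, so at least $|Q|/2-3Z$ of these survive intact. Since $\mu^x$ alternates in sign, each surviving pair contains a sink. ∎

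**Lemma 6.** *Let $\pi$ be an internal matching of size $m>4Z$, with error zero on images $f,f'$ that are not both zero. Then all but at most $2Z$ of its shifts equal one vector $s$, and $f'=\tau_sf$.*

*Proof.* By (5), the linear system

$$\mu^{a_j}(\psi*\Gamma)(a_j)=\mu^{b_j}(\psi'*\Gamma)(b_j),\qquad1\le j\le m,\tag{6}$$

has a nonzero real solution $\psi,\psi':P\to\mathbb R$. Its coefficients lie in the subfield $\mathbb K(\mu)$ of $\mathbb R$. It therefore has a nonzero solution over this subfield and, after clearing denominators, one with entries in $\mathbb K[\mu]$. Fix such a solution. If one of $\psi,\psi'$ were zero, Lemma 4 would force the other to be zero too. So both are nonzero.

Expand $\psi$ and $\psi'$ in monomials of $\mu$. Let $\mu^\alpha\psi_*$ and $\mu^{\alpha'}\psi'_*$ be their lexicographically leading terms, where $\psi_*,\psi'_*:P\to\mathbb K$ are nonzero. By Lemma 4, for all but at most $2Z$ indices,

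$$(\psi_*\ast\Gamma)(a_j)\ne0\quad\text{and}\quad(\psi'_*\ast\Gamma)(b_j)\ne0.$$

By algebraic independence, (6) is an identity of Laurent polynomials over $\mathbb K$. Comparing leading monomials gives $a_j+\alpha=b_j+\alpha'$ for these indices. So their shifts all equal $s=\alpha-\alpha'$.

This conclusion concerns only $\pi$, so we may return to the original images. Let $h=f-\tau_{-s}f'$. Then $h*G$ vanishes at every $a_j$ with $s_j=s$, and there are more than $2Z$ of these. By (5) and Lemma 4 with $k=2n$, we get $h=0$. ∎

**Theorem 2.** *Let $g$ be the restriction of the Gabor function (1) to a cube of side $L\ge40dn$. For any two images $f,f'$, the following are equivalent:*

1. *$f'$ is a translate of $f$;*
2. *$\operatorname{Diag}_0(f*g)=\operatorname{Diag}_0(f'*g)$;*
3. *$f*g$ and $f'*g$ have the same Euler curve.*

*Moreover, $\mathcal D_0(g)<\infty$.*

*Proof.* Statement 1 implies the other two. For the converses we may assume $f\ne0$. Write $u=f*g$ and $u'=f'*g$.

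Assume statement 2. Apply Lemma 1 to the sinks of Lemma 5, and discard the pairs with $b_j\notin Q$. By (3), this leaves an internal matching with error zero and size at least $|Q|/2-6Z>4Z$. Lemma 6 gives statement 1.

Assume statement 3. We first claim that at most $4Z$ sites of $Q$ share their $u$-value with another site of $Q$. Such sites admit a value-preserving permutation without fixed points. If there were more than $4Z$ of them, Lemma 6 applied to $(f,f)$ would give $f=\tau_sf$ with $s\ne0$, which is impossible.

Using (3) again, at least $|Q|/2-10Z$ sinks have a value that $u$ takes nowhere else in $R$. At such a value a single vertex enters the filtration, so the Euler curve jumps by one. Hence $u'$ also takes that value. At most $3Z$ of these values are taken by $u'$ outside $Q$. We obtain an internal matching with error zero and size at least $|Q|/2-13Z>4Z$, and Lemma 6 gives statement 1.

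It remains to bound the distortion. A one-site pit persists, with half its depth, under small changes of $f$. By compactness there is a $\gamma>0$ such that $f*g$ has at least $|Q|/2-3Z$ one-site $\gamma$-pits in $Q$ whenever $\|f\|_1=1$. So a normalized pair with $\Delta<\gamma/2$ has an internal matching of size greater than $4Z$ and error at most $\Delta$.

For each such matching, Lemma 6 shows that the kernel of the seminorm $\operatorname{err}_\pi$ lies in one subspace $\{f'=\tau_sf\}$. In finite dimensions this gives $\operatorname{err}_\pi(f,f')\ge\eta_\pi\|f'-\tau_sf\|_1$ for some $\eta_\pi>0$. There are finitely many matchings, so (4) applies. ∎

**Remark 1.** Statements 1 and 3 are also equivalent when pixels are treated as top-dimensional cubes. One uses the sinks of $-u$ instead. At each of these with a unique value, a single $d$-cell enters the filtration.

#### Optimal Distortion

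The algebraic argument gives no useful bound on the distortion. To match Theorem 1, we add a little noise to the filter. Let $w$ denote *white noise*, the filter with independent standard Gaussian entries on $B$.

**Definition 5.** A matching is *coherent* if more than half of its shifts equal one vector $s$. To a matching and a normalized pair we attach a linear *test map* $M$ on $\mathbb R^B$.

- If the matching is not coherent, set $Mg=\big((f*g)(a_j)-(f'*g)(b_j)\big)_j$.
- If it is coherent and $h=f-\tau_{-s}f'\neq0$, set $Mg=\big((h*g)(a_j)/\|h\|_1\big)_{j:\,s_j=s}$.

The rescaling in the second case handles images that are nearly translates of each other. The next lemma is a standard net argument.

**Lemma 7.** *Fix a constant $K=K(d)$. Let $g=g_0+\varepsilon w$, where $g_0\in\mathbb R^B$, $\|g_0\|_\infty\le1$ and $0<\varepsilon\le1$. Let $\Pi$ be a family of matchings of size $m\le KN$, all of whose test maps have $4N$ singular values at least $\kappa\in(0,1]$. Then with high probability, for all $\pi\in\Pi$ and all normalized pairs,*

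$$\operatorname{err}_\pi(f,f')\ge(\varepsilon\kappa)^2L^{-C}\operatorname{dist}(f,f').$$

*Proof.* It suffices to show that $\|Mg\|_\infty\ge\eta$ for all test maps, where $\eta=(\varepsilon\kappa)^2L^{-C}$. With high probability $\|g\|_\infty\le L$, and we assume this.

For fixed $\pi$, the test map depends linearly on a parameter $z$, which is $(f,f')$ or $h/\|h\|_1$. This parameter lies in an $\ell^1$-ball of radius $2$ and dimension at most $2N$, and $\|M_zg\|_\infty\le L\|z\|_1$. Choose an $\eta/L$-net inside the parameter set, of size at most $(5L/\eta)^{2N}$. It is enough to have $\|M_zg\|_\infty>2\eta$ on the net.

If this fails at a given $z$, the coordinates of $g$ along $4N$ orthonormal singular vectors all have modulus at most $2\eta\sqrt m/\kappa$. This has probability at most $(2\eta\sqrt m/(\varepsilon\kappa))^{4N}$. There are at most $|R|^{2KN}$ matchings, so the total probability of these events is at most

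$$\left(\frac{20\,Lm\,|R|^K\,\eta}{(\varepsilon\kappa)^2}\right)^{2N}.$$

This tends to zero when $C$ is large. ∎

The singular values come from a Jensen-type estimate, familiar from Szegő's theory of Toeplitz determinants.

**Lemma 8.** *Let $h$ be supported in a cube of side $k$, with $\|h\|_1=1$. Let $\psi_1,\dots,\psi_p$ have disjoint supports, each being of the form $\delta_a$ or $(\delta_a-\delta_b)/\sqrt2$ with $a\neq b$. Then the map $g\mapsto(\langle\psi_j,h*g\rangle)_j$ on $\ell^2(\mathbb Z^d)$ has at least $p/2$ singular values that are at least $16^{-dk}$.*

*Proof.* For a suitable orthonormal basis $\omega_1,\dots,\omega_p$ of the span of the $\psi_j$, the squared singular values are

$$\lambda_i=\int|\mathcal Fh|^2|\mathcal F\omega_i|^2\le1.$$

Pointwise, $\sum_i|\mathcal F\omega_i|^2=\sum_j|\mathcal F\psi_j|^2\le2p$ and $\log|\mathcal Fh|\le0$. The inequalities of Jensen and Mahler give

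$$\sum_i\log\lambda_i\ge\int\log|\mathcal Fh|^2\sum_i|\mathcal F\omega_i|^2\ge-4p\,dk\log2 .$$

So at least half of the $\lambda_i$ are at least $2^{-8dk}$. ∎

**Lemma 9.** *Let $\ell=A_0n$ for a large enough integer $A_0=A_0(d)$. Every test map of an internal matching of size $m=\lceil|Q|/4\rceil$ has $4N$ singular values at least $16^{-dL}$.*

*Proof.* Since the matching is internal, the formulas in Definition 5 only read entries of $g$ in $B$. So we may regard $M$ as a map on $\ell^2(\mathbb Z^d)$.

In the coherent case, $h$ is supported in a cube of side $L$. Lemma 8 then gives $m/4\ge4N$ singular values of the required size.

Otherwise, at least $m^2/2$ ordered pairs $(i,j)$ have $s_i\neq s_j$. The difference $b_i-b_j$ takes at most $2^d|Q|\le2^{d+2}m$ values. So some value $v$ occurs for at least $m/2^{d+3}$ of these pairs. For each of them $a_i\ne a_j+v$, and $f'$ cancels in the identity

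$$(Mg)_i-(M\tau_{-v}g)_j=(f*g)(a_i)-(f*g)(a_j+v).\tag{7}$$

Among these pairs, each index occurs at most once as $i$ and at most once as $j$. Hence each set $\{a_i,a_j+v\}$ meets at most two others. We can therefore keep $p\ge m/(3\cdot2^{d+3})\ge16N$ pairs for which these sets are disjoint.

Let $E$ be the map given by (7) for the pairs kept. By Lemma 8, its $8N$-th largest singular value is at least $16^{-dn}$. But $E=M'-M''\tau_{-v}$, where $M'$ and $M''$ are row submatrices of $M$. By Weyl's inequality, the $4N$-th singular value of $M$ is at least $16^{-dn}/2\ge16^{-dL}$. ∎

**Theorem 3.** *For all large $n$, there is a filter of side at most $Cn$ with $\mathcal D_0(g)\le e^{Cn}$. Consequently, for each large enough integer $A$, the infimum of the distortion over filters of side $An$ is $e^{\Theta(n)}$.*

*Proof.* Take $\ell$ as in Lemma 9 and $B=\{0,\dots,L-1\}^d$. Let $g_0$ be the restriction of (1) to $B$, with $\sigma=n$. We first bound the depth of the sinks.

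Let $\|f\|_1=1$ and $t_j=e^{2j/n}$. For $x\in Q$, expanding the square in (1) gives

$$|(f*g_0)(x)|=e^{-|x-\theta|^2/n}\,|F(t_{x_1},\dots,t_{x_d})|,$$

where $F$ is a polynomial of degree less than $n$ in each variable. Its coefficients are $\pm f(y)e^{-(|y|^2+2\langle\theta,y\rangle)/n}$. Both the prefactor and the largest coefficient have modulus at least $e^{-Cn}$.

The nodes $t_j$, for $0\le j<L$, lie in $[1,C]$ and satisfy $|t_i-t_j|\ge2|i-j|/n$. In Lagrange's formula for any $n$ of them, the denominator at the $i$-th smallest node has modulus at least

$$(i-1)!\,(n-i)!\,(2/n)^{n-1}\ge n!/n^n\ge e^{-n}.$$

The numerators have coefficients bounded by $C^n$. So a univariate polynomial of degree less than $n$, with a coefficient of modulus $\alpha$, has modulus at least $\alpha e^{-Cn}$ at all but $n-1$ nodes. Apply this one variable at a time, as in Lemma 4. We get $|f*g_0|\ge2\gamma$ at all but $Z$ sites of $Q$, where $\gamma=e^{-Cn}$ does not depend on $f$.

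Set $g=g_0+\varepsilon w$ with $\varepsilon=\gamma/(2L)$. With high probability $\|\varepsilon w\|_\infty\le\gamma/2$. By Lemma 5, $f*g$ then has at least $|Q|/2-4Z$ one-site $\gamma$-pits in $Q$, for every $f$ of norm one.

If $\Delta<\gamma/2$, Lemma 1 and (3) give an internal matching with error at most $\Delta$ and size at least $|Q|/2-7Z\ge|Q|/4$. Keep $\lceil|Q|/4\rceil$ of its pairs. Lemmas 7 and 9, together with (4), give $\mathcal D_0(g)\le e^{Cn}$. The matching lower bound is Theorem 1. ∎

#### Random Filters

We now drop the Gabor term and keep only the noise.

**Theorem 4.** *Let $w$ be white noise of side $L=L(n)\geq 1$.*

*(a) If $L=o(n^2/\sqrt{\log n})$, then with high probability $w$ is not injective.*

*(b) If $L\ge Cn^2(\log n)^{1/d}$, then with high probability $w$ is injective and $\mathcal D_0(w)\le L^C$.*

*Proof of (a).* By Proposition 1(a), we may assume $L\ge n-2$. Fix a smooth function $\Psi$, compactly supported in $(0,1)^d$, with $\Psi(y)=|y|^2$ on $[1/7,6/7]^d$. Let $f_0(y)=n\Psi(y/n)$ and $u=f_0*w$. Let $P_0$ be the set of sites in $[n/3,2n/3]^d$.

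For $x\in P_0+B$, the cube $x-B$ contains a cube $Y\subseteq[n/6,5n/6]^d$ of side $\lfloor n/6\rfloor$. For large $n$ we have $\nabla_if_0(y)=(2y_i+1)/n$ on $Y$. Hence for every $\alpha\in\mathbb R^d$,

$$\operatorname{Var}\Big(\sum_i\alpha_i\nabla_iu(x)\Big)\ge\sum_{y\in Y}\Big(\sum_i\alpha_i\frac{2y_i+1}n\Big)^2\ge cN|\alpha|^2 .$$

So the Gaussian vector $(\nabla_iu(x))_i$ has density at most $CN^{-d/2}$.

Each second difference of $u$ has variance at most $CN/n^2$. With high probability, all of them are bounded by $\lambda=C\sqrt{N\log n}/n$. On this event, a site that is not steep satisfies $|\nabla_iu(x)|\le d\lambda$ for all $i$. The expected number of sites in $P_0+B$ satisfying these inequalities is at most

$$CL^d\big(\sqrt{\log n}/n\big)^d=o(N).$$

With high probability, then, fewer than $|P_0|$ sites of $P_0+B$ fail to be steep. Choose $h\neq0$ supported in $P_0$ such that $h*w$ vanishes at all of them. For small $t>0$, Lemma 2 shows that $f_0+th$ and $f_0$ give the same diagrams. By (2), they are not translates.

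*Proof of (b).* We first find pits. Fix $f$ with $\|f\|_1=1$. On $Q$, the function $u=f*w$ is a stationary Gaussian field of variance at least $1/N$. Its restrictions to sets at mutual distance at least $n$ are independent.

Let $V\subseteq Q$ be a cube of side $3n$, with middle cube $V_0$ of side $n$ and boundary layer $\partial V$. Put $p=3^{-d}/2$ and $\gamma=pN^{-3/2}/4$. Choose $t$ with $\Pr(\min_{V_0}u\le t)=p$. Covering $\partial V$ by translates of $V_0$ inside $V$ shows that $\min_{\partial V}u>t$ with probability at least $1/2$. Each value of $u$ has density at most $\sqrt N$, so $\min_{V_0}u\le t-2\gamma$ with probability at least $p/2$. These two events are independent, so

$$\Pr\big(\min\nolimits_{\partial V}u\ge\min\nolimits_{V_0}u+2\gamma\big)\ge p/4.$$

Place at least $c(L/n)^d$ such cubes in $Q$, at mutual distance at least $2n$. By Chernoff's bound, this event occurs for at least $m=24N$ of them, except with probability $\exp(-c(L/n)^d)$. The unit sphere of images has a $\gamma/(2L)$-net of size $L^{CN}$, and the hypothesis on $L$ allows a union bound over it. Also $\|w\|_\infty\le L$ with high probability. So, with high probability, for *every* $f$ of norm one, $m$ of the sets $V\setminus\partial V$ are $\gamma$-pits of $f*w$.

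Let $\Pi$ consist of the matchings of size $m$ whose $a_j$ are at mutual distance at least $2n$. By Lemma 1, Lemma 7 and (4), it remains to find $4N$ singular values at least $1/(2n\sqrt N)$ in each test map.

Fix $\pi\in\Pi$ and a normalized pair, and put $h_j=f-\tau_{-s_j}f'$. Choose a set $I$ of at least $m/2$ indices as follows.

- If $\pi$ is coherent, take the indices with the majority shift.
- Otherwise, take those with $\|h_j\|_1\ge1/n$. There are enough, since by (2) at most one shift $s$ has $\|f-\tau_{-s}f'\|_1<1/n$.

Each window $b_i-P$ meets at most one window $a_j-P$. Join $i$ to $j$ when this happens with $i\ne j$. In this graph every set of $k$ indices spans at most $k$ edges, so the graph is $3$-colorable. Hence $I$ contains an independent set $I'$ of size at least $m/6=4N$.

Restrict the test map to the rows in $I'$ and the columns in $\bigcup_{j\in I'}(a_j-P)$. The restricted rows have disjoint supports. Row $j$ consists of the entries of $h_j|_P$, divided by $\|h_j\|_1$ in the coherent case. Because $\|f'\|_1\le\|f\|_1$,

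$$\big\|h_j|_{\mathbb Z^d\setminus P}\big\|_1\le\|f\|_1-\big\|(\tau_{-s_j}f')|_P\big\|_1\le\big\|h_j|_P\big\|_1 .$$

So $h_j|_P$ has Euclidean norm at least $\|h_j\|_1/(2\sqrt N)$. We have found a submatrix with $4N$ orthogonal rows of norm at least $1/(2n\sqrt N)$, as required. ∎

## 5 Conclusion

After one explicit convolution, a single persistence diagram or Euler curve is a complete invariant of images up to translation. The filter needs only a constant number of entries per pixel. Such a small filter is necessarily exponentially ill-conditioned, while a random filter with about $N^2$ entries is injective with polynomial distortion. Several questions remain.

- How large must a filter be to have distortion polynomial in $n$? Theorem 1 requires side at least of order $n(n/\log n)^{1/(2d)}$, and Theorem 4 shows that order $n^2(\log n)^{1/d}$ suffices.
- A logarithmic gap separates the two parts of Theorem 4. Where exactly is the threshold for white noise?
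- Our proofs give uniqueness and stability, but no efficient decoder. Can the image be recovered from its one diagram in polynomial time?
- In the continuum, critical points move with the image, so the measurements are no longer piecewise linear. Does a continuous Gabor filter determine every compactly supported function up to translation?
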